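# The Space Complexity of Safe Policy Improvement: A Square-Root Law in Coverage and Horizon

Claude

*Autonomous unpublished manuscript*

Safe Policy Improvement (SPI) turns logged trajectories into a policy that is reliably no worse than the baseline that produced them. On large domains its bottleneck is memory: dynamic programming stores a table that grows with the data, and tree search needs the estimated model at hand. In this paper, we study how much memory the task itself requires. We fix a horizon $H$ and ask for a policy that competes with every admissible policy whose $\chi^2$ coverage coefficient is at most $C$. The answer is governed by $\sqrt{CH}$. We introduce AF-SPIBB, whose working space and parallel time are $\sqrt{CH}$, up to polylogarithmic factors. On a data stream, it uses polynomially many passes and memory $\exp(\tilde O(\sqrt{CH}))$, with only polylogarithmic dependence on the numbers of states and trajectories. We prove unconditionally that no streaming algorithm improves the exponent $1/2$. Additionally, we prove that SPI can simulate every Boolean circuit of depth nearly $\sqrt{CH}$. A smaller exponent for parallel time would therefore give all of P quasi-polynomial circuits of depth $N^{\kappa}$, for every $\kappa>0$.

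## 1 Introduction

Reinforcement Learning (RL) often has to be deployed where trial and error is unacceptable. Offline RL meets this requirement by learning from data that a baseline policy has already collected (Levine et al. 2020). Safe Policy Improvement further requires that the new policy be, up to a tolerance, at least as good as the baseline (Thomas et al. 2015). Its reference algorithm, SPI with Baseline Bootstrapping (SPIBB), optimizes in the estimated model and copies the baseline wherever data are scarce (Laroche et al. 2019).

Bianchi et al. (2025) scale SPIBB in two ways. SDP-SPIBB restricts dynamic programming to well-supported state-action pairs, so its table grows with the dataset. MCTS-SPIBB searches from the current state, and is proposed for the case where data keep arriving as a stream. However, it needs random access to the estimated model, and its guarantee is asymptotic in the number of simulations. That work names space complexity as its first direction for future research.

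The underlying question is whether the memory needed to act well can be separated from the amount of data. Sparse sampling achieves this separation at a price set by the horizon (Kearns et al. 2002). Its stack has depth $H$, and its tree has $\exp(\tilde O(H))$ nodes. Offline RL, however, usually competes only with policies that the data *cover*. Coverage is normally treated as a statistical assumption. We determine what it is worth computationally.

The first result is an algorithm, Accelerated Flow SPIBB (AF-SPIBB). It replaces the $H$ stages of dynamic programming with about $\sqrt{CH}$ stages, each of which only takes expectations under the baseline. For constant coverage and long horizons, it needs less working space than a single trajectory occupies.

The second result is a converse. We encode interactive proofs as datasets in which an honest prover is covered by a prover that guesses at random. A computation of depth $D$ then fits into an instance with $CH\approx D^2$. Table 1 collects the consequences.

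*Table 1. Complexity at fixed accuracy, for $3\le C\le H$ and any $\eta>0$. Polylogarithmic factors and the dependence on $|A|$ are omitted.*

| Resource | Dynamic programming or sparse sampling | AF-SPIBB | Lower bound |
|---|---|---|---|
| Stream memory, poly$(H)$ passes | $\min\{\lvert S\rvert,e^{\tilde O(H)}\}$ | $e^{\tilde O(\sqrt{CH})}$ | $e^{(CH)^{1/2-\eta}}$, unconditional |
| Parallel time | $H$ | $\sqrt{CH}$ | exponent $1/2$, conditional |
| Working space | $H$ | $\sqrt{CH}$ | exponent $1/2$, conditional |

The paper makes three contributions: *i)* an SPI algorithm whose working space and parallel time grow as the square root of the horizon; *ii)* the exact exponent of the memory needed for SPI on a stream; *iii)* an equivalence, up to an arbitrarily small loss in the exponent, between SPI under coverage and the evaluation of circuits of depth $\sqrt{CH}$.

## 2 Background

In this section, we define the problem and the resources that we measure.

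### 2.1 Markov Decision Processes

We consider a finite Markov Decision Process (MDP) with actions $A$, transition model $T$, initial distribution $\nu$, and states $S$ partitioned into $H$ layers. We write $x=(s,a)$ for a state-action pair, $t$ for its layer, and $\tau=(x_1,\dots,x_H)$ for a trajectory. The rewards $r(x)$ are known and nonnegative, and sum to at most 1 along every trajectory. A policy $\pi$ has occupancy $d^\pi(x)=\Pr^\pi(x_t=x)$ and performance $\rho(\pi)=\sum_x d^\pi(x)r(x)$. Discounted problems take this form after adding time to the state, truncating and rescaling.

### 2.2 Safe Policy Improvement with Baseline Bootstrapping

A dataset $\mathcal D$ contains $n$ trajectories, whose transitions we call *records*. Its counts $N_{\mathcal D}$ define the maximum likelihood MDP $M^{\mathcal D}$. They also define the baseline $\pi_0(a|s)=N_{\mathcal D}(s,a)/N_{\mathcal D}(s)$, as in Simão et al. (2020). Given a threshold $N_\wedge\ge1$, a pair is *bootstrapped* if $N_{\mathcal D}(x)<N_\wedge$. The set $\Pi_0$ contains the Markov policies that agree with $\pi_0$ on bootstrapped pairs. All values and occupancies below refer to $M^{\mathcal D}$.

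We write $\mathbb E$ for the expectation over a baseline trajectory in $M^{\mathcal D}$. By induction on $t$, the baseline occupancy is $\mu(x)=N_{\mathcal D}(x)/n$. Hence a random record leaving a state extends such a trajectory forward, and a random record entering it extends the trajectory backward.

As in MCTS-SPIBB, we move the constraint into the dynamics. On arrival at $s$, chance imposes each bootstrapped action $a$ with probability $\pi_0(a|s)$. Otherwise, the agent chooses freely among the non-bootstrapped actions. From now on, this chance outcome is part of the state, and $\pi_0$ is conditioned on it. Policies of the resulting MDP correspond to policies in $\Pi_0$ with the same occupancies.

### 2.3 Coverage

The coverage coefficient of $\pi\in\Pi_0$ is

$$C(\pi)=\max_t\sum_{x\text{ in layer }t}\frac{d^\pi(x)^2}{\mu(x)} .$$

It is at most the single-policy concentrability $\max_x d^\pi(x)/\mu(x)$ (Rashidinejad et al. 2021). We write $\mathbf E$ for the expectation over the randomness of an algorithm.

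**Definition 2.1.** A possibly random policy $\hat\pi\in\Pi_0$ is a *$(C,\varepsilon)$-improvement* if $\mathbf E\,\rho(\hat\pi)\ge\rho(\pi)-\varepsilon$ for every $\pi\in\Pi_0$ with $C(\pi)\le C$.

Since $C(\pi_0)=1$, such a policy loses at most $\varepsilon$ against $\pi_0$ in the model. If the model evaluates all of $\Pi_0$ within $\zeta$, it loses at most $\varepsilon+2\zeta$ in the true environment.

### 2.4 Computational Resources

*Working space* is the memory used in addition to a read-only copy of $\mathcal D$. *Parallel time* is the depth of a uniform Boolean circuit with bounded fan-in.

A *stream planner* receives the current state, makes passes over the trajectories in an arbitrary fixed order, and returns an action. It may be randomized and may keep its memory during an episode.

States, actions and rewards are written with $O(\log(nH/\varepsilon))$ bits. Unless another argument is shown, polylog denotes a fixed power of this quantity.

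## 3 Safe Policy Improvement in Small Space

We first present AF-SPIBB and then the lower bounds. Proofs are sketched here and given in full in Appendix A.

### 3.1 AF-SPIBB

The main idea is to optimize the ratio $w^\pi=d^\pi/\mu$ and to let it become temporarily negative. For functions on pairs, let $\langle z,z'\rangle=\sum_x\mu(x)z(x)z'(x)$, with norm $\|\cdot\|$. Let $z^\circ(s,a)=z(s,a)-\sum_b\pi_0(b|s)z(s,b)$, and define

$$(Jz)(x)=\mathbb E\Big[\sum_{j\le t}z^\circ(x_j)\,\Big|\,x_t=x\Big],\qquad w_z=1+Jz .$$

Every $w_z$ conserves flow, and every $w^\pi$ has this form. The only remaining constraint is $w_z\ge0$. We penalize its largest violation along a baseline trajectory, smoothed by an $\ell_p$ norm $|\cdot|_p$:

$$f(z)=\Lambda\,\mathbb E\,\varphi(w_z(\tau))-\langle r,w_z\rangle,\qquad \varphi(y)=\tfrac12|y^-|_p^2 .$$

Here $w(\tau)=(w(x_1),\dots,w(x_H))$ and $y^-=\max(-y,0)$. The parameters are

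$$\theta=\varepsilon/4,\qquad p=\max\{2,\lceil2\ln H\rceil\},\qquad\Lambda=2/\theta^2,\qquad L=44\Lambda p .$$

To recover a policy, we use the weights

$$v_z(x)=w_z(x)+\theta+\mathbb E\big[\max_j w_z^-(x_j)\,\big|\,x_t=x\big]\ \ge\ \theta .$$

#### 3.1.1 Algorithm

Algorithm 1 applies Nesterov's accelerated method to $f$.

**Algorithm 1** AF-SPIBB

**Input:** dataset $\mathcal D$, threshold $N_\wedge$, coverage level $C$, accuracy $\varepsilon$

1. Set $\beta_k=k/(2L)$ and $B_k=\beta_1+\dots+\beta_k$. Let $K$ be the least $k$ with $B_k\ge CH/\theta$.
2. Set $u_0=z_0=0$.
3. For $k=1,\dots,K$:
   - $y_k=(B_{k-1}z_{k-1}+\beta_ku_{k-1})/B_k$
   - $u_k=u_{k-1}-\beta_kG_k$, where $G_k$ approximates $\nabla f(y_k)$
   - $z_k=(B_{k-1}z_{k-1}+\beta_ku_k)/B_k$
4. Return $\hat\pi(a|s)\propto\pi_0(a|s)\hat v(s,a)$, where $\hat v\ge\theta$ approximates $v_{z_K}$.

The small-space implementations do not store these functions as tables. They compute an entry when it is needed.

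#### 3.1.2 Complexity

The number of iterations is $K=O\big(\sqrt{CH\log(2H)/\varepsilon^3}\big)$.

**Theorem 3.1.** *Let $1\le C\le H$ and $0<\varepsilon\le1$. On every dataset, a $(C,\varepsilon)$-improvement is computed by:*

*(a) a uniform deterministic circuit of polynomial size and depth $K\cdot\mathrm{polylog}$, and hence a deterministic algorithm with working space $K\cdot\mathrm{polylog}$;*

*(b) a stream planner with $O(KH)$ passes per decision and $|A|\,(2H/\varepsilon)^{O(K)}\,\mathrm{polylog}$ bits of memory.*

#### 3.1.3 Theoretical Analysis

Theorem 3.1 rests on two properties of the penalty. The first is that its curvature is only logarithmic in $H$.

**Theorem 3.2.** *For every $z$, $\mathbb E\max_t(Jz)(x_t)^2\le16\|z\|^2$. The function $f$ is convex and $L$-smooth in $\|\cdot\|$.*

*Proof (Sketch).* The sums defining $J$ form a martingale in forward time, and conditioning on the future gives a martingale in reverse time. Doob's inequality applies to each. See Appendix A.2. □

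The second property is that the penalty suffices to recover a policy.

**Theorem 3.3.** *For every $z$ and every $\hat v\ge\theta$, the policy $\hat\pi\propto\pi_0\hat v$ satisfies*

$$\rho(\hat\pi)\ge-f(z)-2\theta-\|\hat v-v_z\|/\sqrt\theta .$$

*Proof (Sketch).* After normalization, $\mu v_z$ is an exact occupancy in an MDP with perturbed transitions. The perturbations at different steps are orthogonal, so their total Kullback–Leibler (KL) divergence carries no factor $H$. See Appendix A.2. □

A covered policy has $\|w^\pi\|\le\sqrt{CH}$. Acceleration needs a number of iterations proportional to this distance, which gives the square root.

### 3.2 Lower Bounds

#### 3.2.1 Construction

In the hard MDP, the first action announces the result of a computation. The later actions defend that claim in $D$ rounds of an interactive proof, and the baseline sends random messages. The state forgets old claims, so the baseline occasionally holds only true claims by luck. This covers the honest policy.

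Soundness requires such luck to have probability $O(1/D)$ per round, which forces an occupancy ratio of order $D$. The usual sum-check protocol, over a field of size about $D$, has a polynomially larger ratio, because each message contains several field elements. We instead hold $k$ claims over a field of size about $D^{1/k}$. We update them one at a time and mix them randomly between rounds. The ratio then falls to about $D^{1+3/k}$.

#### 3.2.2 Theoretical Analysis

The first lower bound is unconditional.

**Theorem 3.4.** *Fix $\eta>0$ and $N_\wedge$. Let $H$ be sufficiently large and $3\le C\le H$. There is a family of datasets with $|A|\le\mathrm{poly}(H)$ and $\log n\le H$ with the following property. Every stream planner that computes $(C,1/10)$-improvements on this family, using $P$ passes and $M$ bits for its first decision, satisfies*

$$PM\ \ge\ \exp\big((CH)^{1/2-\eta}\big).$$

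*The same bound holds for the number of lookups made by a planner with indexed access to the counts and records of $\mathcal D$.*

*Proof (Sketch).* The computation is set disjointness on $2^D$ elements. Each of two parties can write half of the trajectories, so a planner gives a communication protocol. See Appendix A.3. □

The second is a converse of Theorem 3.1(a).

**Theorem 3.5.** *Fix $\eta>0$ and $N_\wedge$. There is a constant $c$ with the following property. Take a Boolean circuit of size $N\ge4$ and depth $D$, an input for it, and $3\le C\le H$ with $CH\ge D^{2+\eta}\log^cN$. One can construct a dataset of horizon $H$ in which every $(C,1/10)$-improvement plays the output of the circuit as its first action, with probability at least $7/9$. The construction has quasi-polynomial size, and takes depth and space $\mathrm{polylog}(NH)$.*

**Corollary 3.6.** *Let $0<\eta<1/2$, and consider deterministic algorithms that output a $(3,1/10)$-improvement.*

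*(a) If one has quasi-polynomial size and depth $H^{1/2-\eta}\,\mathrm{polylog}$, then every language in* P *has circuits of quasi-polynomial size and depth $O(N^\kappa)$ on inputs of length $N$, for every $\kappa>0$.*

*(b) If one has working space $H^{1/2-\eta}\,\mathrm{polylog}$, then all circuits of size $N$ and depth $D$ can be evaluated in space $D^{1-\eta}\,\mathrm{polylog}(N)$.*

The conclusion of (b) would be a polynomial improvement on the depth-to-space simulation of Borodin (1977).

## 4 Discussion

*Connections with MCTS-SPIBB and SDP-SPIBB.* Theorem 3.1 shows that the table of SDP-SPIBB is not needed to compete with covered policies. Theorem 3.4 limits every alternative. In particular, a simulation of MCTS-SPIBB makes polynomially many lookups, so no simulation budget polynomial in $H$ suffices, even when $C=3$.

*Limitations.* We compete with covered policies in a time-indexed model, and gain nothing when $C\ge H$. The constants are large, and the small-space version of Theorem 3.1(a) need not run in polynomial time. The lower bounds on working space and parallel time are conditional. Theorem 3.4 uses a worst-case order of the stream. Finally, the upper bounds also hold under bounded concentrability, but the lower bounds match them only for the $\chi^2$ coefficient.

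## 5 Related Work

The related topics are offline RL and SPI, online planning, and complexity theory.

### 5.1 Offline RL and Safe Policy Improvement

Recent SPI theory concentrates on the amount of data required (Wienhöft et al. 2023; Sharma et al. 2025). Model-free offline methods avoid storing transitions, but keep a table over state-action pairs (Shi et al. 2022). Li (2026) obtains an $\exp(\Theta(\sqrt H))$ sample complexity for a different problem, policy learning with resets under pushforward concentrability. The backward recursion for occupancy ratios is known from off-policy evaluation (Hallak and Mannor 2017).

### 5.2 Online Planning and Optimization

Abbasi-Yadkori et al. (2019) penalize violations of the occupancy constraints. Cetin et al. (2025) and Zhang and Jaillet (2025) evaluate gradient iterates recursively by sampling, as we do in Theorem 3.1(b). They treat multistage programs with exogenous randomness. Acceleration gives square-root savings for undirected maximum flow (Lee et al. 2013) and for evaluating reversible chains (Goyal and Grand-Clément 2023). The double use of Doob's inequality goes back to Rota (1962). AF-SPIBB combines these ideas with the trajectory-wise penalty and the rounding of Theorem 3.3.

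### 5.3 Complexity Theory

Solving MDPs exactly is P-complete (Papadimitriou and Tsitsiklis 1987). Our instances use the sum-check protocol (Lund et al. 1992), in its versions for circuits (Goldwasser et al. 2015) and for inner products (Aaronson and Wigderson 2009). We add the small-field version with random mixing and its coverage analysis, which produce the sharp exponent.

## 6 Conclusion and Future Work

Under coverage $C$, safe policy improvement over $H$ steps has the computational power of about $\sqrt{CH}$ sequential steps. This quantity determines the exponent of its memory on a stream and, conditionally, that of its working space and parallel time.

Three questions remain: *i)* whether constant concentrability allows a smaller exponent than constant $\chi^2$ coverage; *ii)* whether Theorem 3.4 holds for streams in random order; and *iii)* what the optimal dependence on $\varepsilon$ is.

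## A Theoretical Analysis: Full Version

### A.1 Notation and Facts

We write $\bar z(s)=\sum_a\pi_0(a|s)z(s,a)$. The map $z\mapsto z^\circ$ is an orthogonal projection, and $\|1\|=\sqrt H$. We use Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$, and the following facts.

**Fact A.1 (Doob).** A martingale $S_1,\dots,S_H$ satisfies $\mathbb E\max_tS_t^2\le4\,\mathbb ES_H^2$.

**Fact A.2 (Beck 2017, Chapter 5).** For $p\ge2$, the function $\psi=\frac12|\cdot|_p^2$ satisfies $\psi(y+h)\le\psi(y)+\nabla\psi(y)\cdot h+\frac{p-1}2|h|_p^2$.

**Fact A.3 (Borodin 1977).** A logspace-uniform circuit of size $N$ and depth $D$ can be evaluated in space $O(D+\log N)$.

**Fact A.4 (Razborov 1992).** Alice holds $\mathbf a\in\{0,1\}^N$ and Bob holds $\mathbf b\in\{0,1\}^N$, with $\mathbf a\cdot\mathbf b\in\{0,1\}$. Every randomized protocol that finds $\mathbf a\cdot\mathbf b$ with probability at least $2/3$ exchanges $\Omega(N)$ bits.

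### A.2 Analysis of AF-SPIBB

**Lemma A.5 (Flows).** *Every $w=w_z$ has $\bar w=1$ on the first layer, and $\bar w(s)=\mathbb E[w(x_{t-1})\mid s_t=s]$ on the others. For every policy $\pi$, the choice $z=w^\pi$ gives $w_z=w^\pi$, $f(z)=-\rho(\pi)$ and $\|z\|^2\le C(\pi)H$.*

*Proof.* With the convention $w_z(x_0)=1$, the Markov property gives

$$w_z(s,a)=z^\circ(s,a)+\mathbb E[w_z(x_{t-1})\mid s_t=s].$$

Averaging over $a$ proves the first claim. Dividing $d^\pi(s)=\sum_xd^\pi(x)T(s|x)$ by $\mu(s)$ shows that $w^\pi$ satisfies the same recursion when $z=w^\pi$. Hence $w_z=w^\pi\ge0$, and the remaining claims follow from the definitions. □

**Proof of Theorem 3.2.** The sums $S_t=\sum_{j\le t}z^\circ(x_j)$ form a martingale with $\mathbb ES_t^2\le\|z\|^2$. Jensen's inequality gives

$$\|Jz\|\le\sqrt H\,\|z\|. \tag{1}$$

Let $S^*=\max_t|S_t|$. By the Markov property, $(Jz)(x_t)=\mathbb E[S_t\mid x_t,\dots,x_H]$. Its absolute value is at most $\mathbb E[S^*\mid x_t,\dots,x_H]$, which is a martingale as $t$ decreases. Two applications of Fact A.1 give

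$$\mathbb E\max_t(Jz)(x_t)^2\le4\,\mathbb E(S^*)^2\le16\|z\|^2 .$$

The function $\varphi(y)=\min_{y'\ge0}\psi(y-y')$ is convex. It satisfies $\varphi(y+h)\le\psi(-y^-+h)$, with equality at $h=0$. It is therefore differentiable, with $\nabla\varphi(y)=\nabla\psi(-y^-)$, and it obeys the inequality of Fact A.2. Since $|h|_p\le|h|_2$, we also have

$$|\nabla\varphi(y)-\nabla\varphi(y')|_2\le p\,|y-y'|_2,\qquad -\partial_t\varphi(y)=\frac{(y_t^-)^{p-1}}{|y^-|_p^{p-2}}\in[0,y_t^-]. \tag{2}$$

Finally, $|h|_p^2\le H^{2/p}|h|_\infty^2\le e|h|_\infty^2$. Thus $f$ is convex, and smooth with constant $16e(p-1)\Lambda\le L$. □

Exchanging the sums in $\langle g,Jz\rangle$ shows that the adjoint of $J$ maps a reward $g$ to its baseline advantage function. Hence $\nabla f(z)=-Q^\circ$, where

$$Q(x)=\mathbb E\Big[\sum_{j\ge t}g(x_j)\,\Big|\,x_t=x\Big],\qquad g(x)=r(x)-\Lambda\,\mathbb E[\partial_t\varphi(w_z(\tau))\mid x_t=x]. \tag{3}$$

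**Proof of Theorem 3.3.** Write $w=w_z$, $v=v_z$, $X=\max_jw^-(x_j)$ and $Z=1+\theta+\mathbb EX$. Define

$$Y_0(s)=\mathbb E[X\mid s_1=s]-\mathbb EX,\qquad Y_t(x,s')=\mathbb E[X\mid x_t=x,s_{t+1}=s']-\mathbb E[X\mid x_t=x].$$

Along a baseline trajectory, $Y_0,\dots,Y_{H-1}$ are martingale differences, and $\mathbb E[XY_t]=\mathbb EY_t^2$. The Cauchy–Schwarz inequality, applied to $\mathbb E[X\sum_tY_t]$, therefore gives

$$\sum_t\mathbb EY_t^2\le\mathbb EX^2. \tag{4}$$

Let $P'$ be the trajectory law of the policy $\pi_v\propto\pi_0v$ under

$$\nu'(s)=\nu(s)\Big(1+\frac{Y_0(s)}Z\Big),\qquad T'(s'|x)=T(s'|x)\Big(1+\frac{Y_t(x,s')}{v(x)}\Big).$$

These are probability distributions, because the $Y_t$ are centered, $Z+Y_0\ge1$ and $v+Y_t\ge\theta$.

We claim that $P'(x_t=x)=\mu(x)v(x)/Z$. On the first layer this follows from $\bar v=Z+Y_0$. If it holds on layer $t$, Lemma A.5 gives

$$P'(s_{t+1}=s')=\frac1Z\sum_x\mu(x)T(s'|x)\big(w(x)+\theta+\mathbb E[X\mid x,s']\big)=\frac{\mu(s')\bar v(s')}Z ,$$

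which proves it on layer $t+1$.

Let $\rho'\le1$ be the expected return under $P'$. Since $r\ge0$ and $v\ge w$,

$$\langle r,w\rangle\le\langle r,v\rangle=Z\rho'\le\rho'+\theta+\mathbb EX. \tag{5}$$

We bound the KL divergence from $P'$ to the trajectory law of $\hat\pi$ by the chain rule. By $\mathrm{KL}\le\chi^2$ and (4), the initial distribution and the transitions contribute at most

$$\frac{\mathbb EY_0^2}{Z^2}+\frac1Z\sum_{t\ge1}\mathbb E\frac{Y_t^2}{v(x_t)}\le\frac{\mathbb EX^2}\theta .$$

Two uses of $\ln y\le y-1$ bound the contribution of the actions:

$$\frac1Z\sum_s\mu(s)\bar v(s)\,\mathrm{KL}\big(\pi_v(\cdot|s)\,\|\,\hat\pi(\cdot|s)\big)\le\sum_x\mu\Big(v\ln\frac v{\hat v}-v+\hat v\Big)\le\frac{\|v-\hat v\|^2}\theta .$$

Returns lie in $[0,1]$, so Pinsker's inequality and (5) give

$$\rho(\hat\pi)\ge\langle r,w\rangle-\theta-2\sqrt{\mathbb EX^2/\theta}-\|v-\hat v\|/\sqrt\theta .$$

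To conclude, note that $2\sqrt{\mathbb EX^2/\theta}\le\theta+\mathbb EX^2/\theta^2\le\theta+\Lambda\,\mathbb E\varphi(w(\tau))$. □

Taking $\hat v=v_z$ shows that $f\ge-2$ everywhere. The next lemma follows the standard analysis of inexact acceleration (Schmidt et al. 2011).

**Lemma A.6 (Convergence).** *Let $\delta=\theta/(48B_K)$. Suppose that, conditionally on the preceding computation,*

$$\mathbf E\|G_k-\nabla f(y_k)\|^2\le\delta^2(1+\|y_k\|)^2,\qquad\mathbf E\|\hat v-v_{z_K}\|^2\le\delta^2(1+\|z_K\|)^2. \tag{6}$$

*Then Algorithm 1 returns a $(C,\varepsilon)$-improvement. Every iterate has mean square norm at most $25B_K$, and $B_K\le3CH/\theta$.*

*Proof.* Since $K\ge2$, we have $B_K\le3B_{K-1}\le3CH/\theta$. Fix $\pi$ with $C(\pi)\le C$. Put $z^*=w^\pi$, $\sigma=\sqrt{CH}$ and $e_k=G_k-\nabla f(y_k)$.

We have $z_k-y_k=\beta_k(u_k-u_{k-1})/B_k$ and $L\beta_k^2\le B_k$. Smoothness at $y_k$, followed by convexity, gives

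$$B_kf(z_k)\le B_{k-1}f(z_{k-1})+\beta_kf(z^*)+\beta_k\langle\nabla f(y_k),u_k-z^*\rangle+\tfrac12\|u_k-u_{k-1}\|^2 .$$

Substituting $\beta_k\nabla f(y_k)=u_{k-1}-u_k-\beta_ke_k$ and summing, we obtain

$$B_k\big(f(z_k)-f(z^*)\big)+\tfrac12\|u_k-z^*\|^2\le\tfrac12\sigma^2+\sum_{i\le k}\beta_i\|e_i\|\,\|u_i-z^*\|. \tag{7}$$

Let $U^2=\max_{0\le k\le K}\mathbf E\|u_k-z^*\|^2$, which is finite. All iterates are convex combinations of the $u_i$, so their root mean square norm is at most $U+\sigma$. Hence $\mathbf E\|e_i\|^2\le\delta^2(U+2\sigma)^2$. Since $f(z_k)-f(z^*)\ge-2$, inequality (7) yields

$$\tfrac12U^2\le\tfrac12\sigma^2+2B_K+B_K\delta\,(U+2\sigma)U .$$

Using $B_K\delta\le1/8$ and $\sigma^2\le\theta B_K$, we get $U\le4\sqrt{B_K}$. This proves the bound on the iterates. Returning to (7),

$$\mathbf Ef(z_K)+\rho(\pi)\le\frac{\sigma^2}{2B_K}+24\delta B_K\le\theta .$$

Moreover, $\mathbf E\|\hat v-v_{z_K}\|/\sqrt\theta\le6\delta\sqrt{B_K/\theta}\le\theta/8$. Theorem 3.3 now gives $\mathbf E\rho(\hat\pi)\ge\rho(\pi)-4\theta$. □

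**Proof of Theorem 3.1(a).** We may assume that $1/\varepsilon$ is an integer. Here poly means polynomial in $nH/\varepsilon$. For (6), it suffices to compute every entry of $G_k$ and $\hat v$ within $\delta/\sqrt H$.

Since $\mu(x)\ge1/n$, Lemma A.6 bounds all entries by poly. We round each $G_k$ to a grid of spacing $1/\mathrm{poly}$. The iterates are linear combinations of the $G_k$ with a common denominator of size poly, so they can be stored exactly.

There are at most $nH$ pairs, and their counts are obtained by sorting. The functions $w_z$, and $Q$ given $g$, are sums of products of at most $H$ stochastic matrices applied to known vectors. Multiplying along a balanced tree computes them within $1/\mathrm{poly}$, in polynomial size and polylog depth.

It remains to compute $g$ and $v_z$. Round $w_z$ to a grid of spacing $1/\mathrm{poly}$. By (2), the resulting error is $1/\mathrm{poly}$. The derivative $\partial_t\varphi$ depends only on $w_z(x_t)$ and on $\sum_jw_z^-(x_j)^p$.

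Append the running value of this sum to the state, rounding each nonzero value up to a power of $1+\xi$. For $\xi=1/\mathrm{poly}$, it takes poly values and has relative error $O(H\xi)$. The expectation of $\partial_t\varphi\cdot\mathbf 1\{x_t=x\}$ is then another product of matrices of polynomial size, and we divide it by $\mu(x)$. For $v_z$, append the running maximum instead.

Each iteration thus has polynomial size and polylog depth. Fact A.3 gives the bound on space. □

**Proof of Theorem 3.1(b).** Each estimate below averages $m=\lceil72\Lambda^2p^2H^3/\delta^2\rceil$ independent samples. The samples belonging to an estimate at a pair are drawn when first needed and kept until the end of the episode. The planner therefore behaves as if all entries had been sampled in advance.

*The ratio.* To estimate $w=w_y$ at $x$, draw $x_1,\dots,x_t=x$ backward, and draw $b_j\sim\pi_0(\cdot|s_j)$. The sample is $1+\sum_{j\le t}(y(x_j)-y(s_j,b_j))$, and it is unbiased. When $x$ is drawn from its layer of $\mu$, the summands are martingale differences with total second moment at most $2\|y\|^2$. With (1), the average $\hat w$ satisfies

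$$\mathbf E\|\hat w-w\|^2\le2H\|y\|^2/m,\qquad\mathbf E\|\hat w\|^2\le3H(1+\|y\|)^2 .$$

*The gradient.* Draw $x=x_t,\dots,x_H$ forward. Through each $x_j$, draw a fresh full trajectory $\tau_j$, and set

$$I(x)=\sum_{j\ge t}\big(r(x_j)-\Lambda\,\partial_j\varphi(\hat w(\tau_j))\big).$$

A sample of $G(s,a)$ is $I(s,b)-I(s,a)$, with $b\sim\pi_0(\cdot|s)$. By (2), $0\le I\le1+\Lambda\sum_j|\hat w(x_j)|$. Given $\hat w$, the variance of $G$, summed against $\mu$, is thus at most $4H(1+\Lambda^2H\|\hat w\|^2)/m$. By (1)–(3), its bias has norm at most $\sqrt H\Lambda p\|\hat w-w\|$. Therefore

$$\mathbf E\|G-\nabla f(y)\|^2\le18\Lambda^2p^2H^3(1+\|y\|)^2/m .$$

*The weights.* Let $\hat w$ now estimate $w_{z_K}$. A sample of $\hat v(x)$ is $\hat w(x)+\theta+\max_j\hat w^-(x_j)$, along a fresh trajectory through $x$. It is at least $\theta$. Given $\hat w$, the bias has norm at most $(1+\sqrt H)\|\hat w-w_{z_K}\|$, and the summed variance is at most $H\|\hat w\|^2/m$. Therefore

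$$\mathbf E\|\hat v-v_{z_K}\|^2\le11H^2(1+\|z_K\|)^2/m .$$

Both conditions in (6) hold with $\delta/2$, which leaves room for numerical rounding.

*Cost.* One entry of $G_k$ or $\hat v$ needs $O(m^2H^3)$ random records, and the earlier gradients at as many pairs. One decision therefore needs $|A|(2H/\varepsilon)^{O(K)}$ records. The records requested do not depend on any computed value, and the longest chain of dependent requests has length $O(KH)$.

One pass serves all pending requests for records by reservoir sampling. Drawing a non-bootstrapped action additionally requires the $|A|$ counts of the state concerned, which one pass also provides.

To pay the factor $|A|$ only once, we avoid evaluating $\hat v$ at every action. Instead, we draw $m$ candidates from $\pi_0(\cdot|s)$ and select one with probability proportional to $\hat v$. By Jensen's inequality, action $a$ is selected with probability at least $\hat\pi(a|s)/(1+\hat v(s,a)/(m\theta))$. In the proof of Theorem 3.3, this replaces $\|v-\hat v\|^2$ by $\|v-\hat v\|^2+\langle v,\hat v\rangle/m$.

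Theorem 3.2 and (1) give $\|v\|\le5\sqrt H(1+\|z_K\|)$. The new quantity therefore has expectation at most $53H^2(1+\|z_K\|)^2/m\le(\delta/2)^2(1+\|z_K\|)^2$, and Lemma A.6 is unaffected. An episode now makes $(2H/\varepsilon)^{O(K)}$ requests, each using at most $|A|$ counters. □

### A.3 Analysis of the Lower Bounds

Let $\mathbb F$ be a prime field with $q$ elements. A *question* $\omega$ is a publicly described function of an input, with value $\mathrm{val}(\omega)\in\mathbb F$.

**Definition A.7.** A *split* of $\omega$ is a family of questions $(\omega_\lambda)_{\lambda\in\mathbb F}$, with a public function $F$, such that:

- $\lambda\mapsto\mathrm{val}(\omega_\lambda)$ is a polynomial of degree at most 2;
- $\mathrm{val}(\omega)=F(\mathrm{val}(\omega_0),\mathrm{val}(\omega_1))$.

A *$(D,k,\ell)$-scheme* has sets of questions $\Omega_0,\dots,\Omega_D$, and a root question in $\Omega_0$ whose value is 0 or 1. It turns every linear combination of $k$ questions in $\Omega_{j-1}$ into a question in $\Omega_j$ by $\ell$ successive splits, whichever points $\lambda$ are selected.

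A scheme defines the following MDP.

1. At the first step, the agent chooses a bit. Each of $k$ *registers* receives the root question, with this bit as its *claim*. A starting time is drawn uniformly from $\{2,\dots,\lceil H/2\rceil+1\}$, and the agent idles until then.
2. There follow $D$ rounds. A round first applies a uniformly random invertible $k\times k$ matrix to the vector of questions and to the vector of claims. It then processes the registers one after another, each with $\ell$ split steps.
3. In a split step on question $\omega$ with claim $c$, the action is a polynomial $g$ of degree at most 2. The environment draws $\lambda$ uniformly from $\mathbb F\setminus\{0,1\}$ and replaces $\omega$ by $\omega_\lambda$. The new claim is $g(\lambda)$ if $F(g(0),g(1))=c$, and is uniformly random otherwise.
4. A final *test* of at most three steps pays 0 or 1. Afterwards, the state records only the time.

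The test contains one decision, among at most $(2q)^k$ actions. If all claims are true, some action surely earns 1. Otherwise, every action earns at most $1/2$ in expectation.

We call the matrices and the points $\lambda$ *coins*. Before the test, the state holds the time, the starting time, the current claims, and the coins needed to identify the current questions. Earlier claims and actions are forgotten. The baseline is uniform over the available actions.

**Lemma A.8 (Coverage and soundness).** *Let $\ell\ge2$, and let $q$ be a prime between $4\ell(20D)^{1/k}$ and $8\ell(20D)^{1/k}$. There is a constant $c_k$ such that, if $3\le C\le H$ and*

$$CH\ge c_k\,\ell^{2k+4}D^{2+3/k}, \tag{8}$$

*then the MDP fits in $H$ steps, and:*

*(a) some policy $\pi$ has $\rho(\pi)=1$ and $C(\pi)\le C$;*

*(b) every strategy with expected return at least $9/10$ chooses the value of the root with probability at least $7/9$.*

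*Proof.* The rounds and the test take at most $D(k\ell+1)+3$ steps. Since $H\ge\sqrt{CH}$, this is at most $\lfloor H/2\rfloor$ for large $c_k$.

(a) The honest policy chooses the true bit, sends the true polynomial in every split, and passes the test. Its return is 1.

Condition on the starting time and on all coins, whose law does not depend on the policy. The honest claims are then deterministic. Under the baseline, $(g(0),g(1),g(\lambda))$ is uniform on $\mathbb F^3$. Each split step thus produces a uniform claim, independent of the past. Mixing preserves uniformity, so after the first round the claims are uniform on $\mathbb F^k$. During the first round, the registers already touched are uniform, and independently the others are all true with probability at least $1/2$.

In either case, the baseline is in the honest state with conditional probability at least $q^{-k}$. Averaging over the forgotten coins, the ratio $w^\pi$ is at most $q^{k+3}$ during the rounds and at most $(2q^2)^k$ during the test. At all other steps it is at most 2.

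Each step of the rounds or of the test occurs at a given time with probability at most $2/H$. The sum $\sum_xd^\pi(x)^2/\mu(x)$ over a layer is the expectation of $w^\pi$ under $\pi$. Hence

$$C(\pi)\le2+\frac2H\Big(D(k\ell+1)q^{k+3}+3(2q^2)^k\Big)=2+O_k\Big(\frac{\ell^{2k+4}D^{2+3/k}}H\Big).$$

For large $c_k$, this is at most $2+C/3\le C$.

(b) Consider a split step with a false claim. If $g$ passes the check, it differs from the true polynomial, and the two agree on at most two points. If it fails, the new claim is uniform. The claim thus becomes true with conditional probability at most $2/(q-2)\le3/q$. A false register becomes true during its $\ell$ steps with conditional probability at most $3\ell/q$.

Suppose that a round starts with a nonzero vector of errors, that is, of claims minus values. After mixing, this vector $e$ is uniform on $\mathbb F^k\setminus\{0\}$. Let $|e|$ count its nonzero entries. The round ends with all claims true with probability at most

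$$\frac1{q^k-1}\sum_{e\ne0}\Big(\frac{3\ell}q\Big)^{|e|}\le\frac{(1+3\ell)^k}{q^k-1}\le2\Big(\frac{4\ell}q\Big)^k\le\frac1{10D}.$$

After a wrong first bit, the expected return is therefore at most $\frac1{10}+\frac9{10}\cdot\frac12=\frac{11}{20}$. A return of at least $9/10$ allows a wrong bit with probability at most $2/9$. □

**From the MDP to a dataset.** The proof of (a) describes $\mu$ explicitly, in terms of uniform distributions on sets of known size. All numbers $\mu(x)T(s'|x)$ are thus integer multiples of $1/n_0$, for an $n_0$ that does not depend on the input. In both applications below, $\log n_0$ is at most a constant times the bit length of a state and an action.

Let $n=N_\wedge n_0$, and list each record $n\mu(x)T(s'|x)$ times. Join the $i$-th record entering each state to the $i$-th record leaving it. This gives $n$ trajectories whose estimated model and baseline are exactly the ones above. No available action is bootstrapped. By Lemma A.8, the first action of a $(C,1/10)$-improvement equals the value of the root with probability at least $7/9$.

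**Proof of Theorem 3.4.** Let $k\ge\max\{2,1/\eta\}$ be a power of two, and let $\ell=\log_2(2k)$. Let $D$ be the largest integer satisfying (8). Then $D=\Theta_k((CH)^{1/(2+3/k)})$, and $1/(2+3/k)>1/2-\eta$.

The input is $\mathbf a,\mathbf b\in\{0,1\}^{2^D}$, as in Fact A.4, and the root question is $\mathbf a\cdot\mathbf b$. The set $\Omega_j$ contains the questions $(U\mathbf a)\cdot(V\mathbf b)$, for public matrices $U,V$ with $2^{D-j}$ rows.

By stacking matrices, a linear combination of $k$ questions in $\Omega_{j-1}$ is one inner product of length $k2^{D-j+1}$. Divide its two vectors into halves $(\mathbf u_0,\mathbf u_1)$ and $(\mathbf v_0,\mathbf v_1)$, and set

$$\omega_\lambda=\big((1-\lambda)\mathbf u_0+\lambda\mathbf u_1\big)\cdot\big((1-\lambda)\mathbf v_0+\lambda\mathbf v_1\big).$$

This is a split, with $F$ the sum, and it halves the length. After $\ell$ splits we reach $\Omega_j$. The state keeps all coins, which take $O_k(D\log D)$ bits. Thus $\log n\le H$ for large $H$.

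A question in $\Omega_D$ is a linear form in $\mathbf a$ times a linear form in $\mathbf b$. In the test, the agent writes each claim as a product of two field elements, which leaves at most $(2q)^k$ choices. A fair toss then selects Alice or Bob. The next transition enters a rewarding state exactly when all $k$ factors on the selected side are correct. If some claim is false, at least one side has a wrong factor, so the test has the required properties. All action sets have size $\mathrm{poly}(H)$.

Up to and including the toss, the trajectories do not depend on the input. Each can be completed by the party that the toss selects. Place Alice's trajectories before Bob's. The two parties can then run the first decision of a stream planner by exchanging its memory, using $O(PM)$ bits. Fact A.4 gives $PM=\Omega(2^D)$.

A lookup asks for the number of records with a given state, pair or successor, or for the $i$-th such record. The parties can answer it with $O(\log(nH))$ bits. Hence $2^D/\mathrm{poly}(D)$ lookups are necessary. Both bounds exceed $\exp((CH)^{1/2-\eta})$ for large $H$. □

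**Proof of Theorem 3.5.** By copying gates, we may assume that the circuit has $O(D)$ layers of $2^h=O(N)$ NAND gates. We rename the number of layers $D$. Layer 0 holds the output at address $0^h$, and layer $D$ holds the input.

Let $W_j:\mathbb F^h\to\mathbb F$ be the multilinear extension of the values on layer $j$. Let $E_j$ be the multilinear extension of the predicate "gate $x$ of layer $j-1$ has inputs $y,z$". Then

$$W_{j-1}(x)=\sum_{y,z\in\{0,1\}^h}E_j(x,y,z)\big(1-W_j(y)W_j(z)\big),$$

because both sides are multilinear in $x$ and agree on $\{0,1\}^h$.

Let $\Omega_j$ contain the questions $(1-\lambda)W_j(y)+\lambda W_j(z)$, with $\lambda\in\mathbb F$ and $y,z\in\mathbb F^h$. The root is $W_0(0^h)$. A linear combination of $k$ questions in $\Omega_{j-1}$ has the form

$$\sum_{y,z\in\{0,1\}^h}\gamma(y,z)\big(1-W_j(y)W_j(z)\big),$$

where $\gamma$ is public and multilinear. The summand has degree at most 2 in each variable, so fixing one summation variable to $\lambda$ is a split.

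After $2h$ such splits, the question is $\gamma(y,z)(1-W_j(y)W_j(z))$ at a single point. A last split takes $\omega_\lambda=(1-\lambda)W_j(y)+\lambda W_j(z)$ and $F(\alpha,\alpha')=\gamma(y,z)(1-\alpha\alpha')$. We obtain a scheme with $\ell=2h+1$. Its test compares the claims with their true values, which depend only on the input layer.

Take $k=\lceil3/\eta\rceil$. For large $c$, the hypothesis of the theorem implies (8).

The questions at the end of a round are determined by that round's points $\lambda$ alone. The state therefore needs only the coins of the current and previous rounds, and has $\mathrm{polylog}(NH)$ bits. Hence $n$ is quasi-polynomial.

Each transition probability is obtained from sums over at most $O(N)$ gates, which take polylogarithmic depth. The records can be listed in parallel, joined by sorting, and assembled into trajectories by pointer jumping. The construction is uniform, so Fact A.3 gives the bound on space. □

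**Proof of Corollary 3.6.** Apply Theorem 3.5 with $C=3$ and $H=\lceil D^{2+\eta}\log^cN\rceil$. Then $H^{1/2-\eta}\le D^{1-\eta}\,\mathrm{polylog}(N)$, and the most probable first action is the output of the circuit. Composing the two space-bounded computations proves (b).

For (a), the same composition turns every circuit of size $N$ and depth $D$ into an equivalent circuit of quasi-polynomial size and depth $D^{1-\eta}\,\mathrm{polylog}(N)$. Applying it a constant number $i$ of times keeps the size quasi-polynomial, and gives depth $D^{(1-\eta)^i}\mathrm{polylog}(N)$. Languages in P have circuits of polynomial size, so a sufficiently large $i$ proves the claim. □
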